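\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\s}{\mathtt{s}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Complex Linear Forms and Near Independence:\\
Sharp Rates in the Darmois-Skitovich Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
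By the complex Darmois-Skitovich theorem, two linear forms that share a
non-normal source are never independent. In this paper it is determined how
close to independent they can be. The $n$ sources are independent copies of a
fixed non-normal complex random variable, and the moduli of the coefficients
are bounded away from zero and infinity. For a source with a bounded density
and finite moments, the least total variation distance from independence is
either of exact order $n^{1-q}$, where the integer $q\geq2$ is given by the
cumulants, or it is $e^{-\Theta(n)}$. The lower bounds need no density or
moment assumption. An explicit noncircular source attains the exponential
rate, whereas real and circularly symmetric sources never do. If the ratios of
the coefficients must also be polynomially separated, the optimal rate for
this source is $e^{-\Theta(\sqrt n\log n)}$. Consequently, superpolynomially
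many observations may be needed to distinguish an identifiable mixture from
white normal noise.
\end{abstract}

\section{Introduction}

Independent component analysis (ICA) \cite{Comon} seeks the structure of a
linear mixture
\begin{equation}\label{eq:model}
 \vec\x=\A\vec\s
\end{equation}
under the assumption that the sources $\s_1,\ldots,\s_n$ are independent. Its
theory rests on the Darmois-Skitovich theorem \cite{KLR}. The complex version
states that if the forms
\begin{equation}\label{eq:forms}
 \x_1=\sum_{k=1}^n\alpha_k\s_k\quad\text{and}\quad
 \x_2=\sum_{k=1}^n\beta_k\s_k
\end{equation}
are independent, then each $\s_k$ with $\alpha_k\beta_k\neq0$ is complex
normal, possibly noncircular \cite[Theorem~4]{EK} (see also \cite{GO,Theis}).
Eriksson and Koivunen also proved that a complex mixture of any number of
non-normal sources, with pairwise noncollinear columns, is identifiable
\cite[Theorem~7(i)]{EK}. Both results read exactly as their real counterparts.
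Neither tells how much dependence a non-normal source produces.

Stability theorems such as \cite{Gabovich,Cuesta} fix the forms, and they
bound the distance of the sources from normality in terms of the dependence.
They do not give the rate for a fixed source as $n$ grows. That rate is tied to
the central limit theorem for weighted sums. There Klartag and Sodin \cite{KS}
showed, assuming a finite fourth moment, that suitable real weights improve the
Berry-Esseen rate to $1/n$. Pairs of ICA models that are superpolynomially
close to each other are known from \cite{ABGRV}, where the sources vary with
$n$ and noise is added. Xiao et al.\ \cite{Xiao} obtain exponentially close
pairs for a fixed real source by rotating equally spaced columns. Their
mixtures have fourth cumulants of order $1/n$, so they remain at a polynomial
distance from normality.

In this paper the sources are independent copies of one non-normal random
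variable, and the moduli of the coefficients in (\ref{eq:forms}) lie in a fixed
interval $[1/L,L]$. We show that the least possible dependence is governed by
an index $q\in\{2,3,\ldots,\infty\}$ of the source. The dependence is at least
$cn^{1-q}$ if $q$ is finite, and at least $e^{-Cn}$ if $q$ is infinite. For
sources with a bounded density and finite moments, both bounds are attained up
to the values of the constants. Real and circular sources always have a finite
index. Thus the real and the complex theorem differ quantitatively by the gap
between a polynomial and an exponential rate. For one explicit non-normal
source, two forms in twenty variables, with all coefficients of modulus one,
have mutual information below $10^{-12}$. For the same source we find the
optimal rate $e^{-\Theta(\sqrt n\log n)}$ among mixtures whose columns are
polynomially far from collinear.

The index is introduced in Section~\ref{sec:index}, together with the tail
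estimate and the normal approximations that are needed later. The optimal rates
and their consequence for ICA are derived in Section~\ref{sec:rates}.
Section~\ref{sec:concl} concludes the paper, and the longer proofs are
collected in the appendices.

\section{Complex Random Variables and Their Index}\label{sec:index}

\subsection{Notation}

As in \cite{EK}, random variables (r.v.s) are set in typewriter font, $\jmath$
is the imaginary unit, and $z^*$ is the conjugate of $z$. An r.v.
$\s=\s_R+\jmath\s_I$ is \emph{normal} if $(\s_R,\s_I)$ is bivariate normal,
possibly degenerate. It is \emph{circular} if $e^{\jmath\theta}\s$ has the law
of $\s$ for every $\theta$, and \emph{standardized} if $\E\s=0$ and
$\E|\s|^2=1$. Its characteristic function (c.f.) and its moment generating
function are
\begin{equation}
 \varphi(z)=\E e^{\jmath\re(z^*\s)}\quad\text{and}\quad
 M(z,w)=\E e^{z\s+w\s^*}.
\end{equation}
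We write $\psi=\log\varphi$ near the origin. The c.f. is also regarded as a
function on $\RR^2$. If $M$ exists everywhere, then $\varphi$ extends to an
entire function on $\CC^2$, and
\begin{equation}\label{eq:change}
 M(z,w)=\varphi\bigl(-\jmath(z+w),\,z-w\bigr).
\end{equation}

The law of $\x$ is $P_{\x}$. For a signed measure, $\|\cdot\|$ is the total
variation norm, which is the $L^1$ norm of the density if there is one. The
circular normal density is $\gamma_v(x)=(\pi v)^{-1}e^{-|x|^2/v}$, and
$\Gamma_p$ is the law of $p$ independent r.v.s with density $\gamma_1$. The mean
over $\theta\in[0,2\pi)$ is denoted by $\avg$, and $\omega=e^{2\pi\jmath/n}$.
The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on the law of the source and on the fixed parameters $L$,
$p$ and $\tau$ introduced below, but not on $n$ or on the coefficients.

\subsection{Balanced cumulants}

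If $\E|\s|^N<\infty$, the \emph{cumulants} $\kappa_{a,b}$ with $a+b\leq N$ are
defined by
\begin{equation}\label{eq:cum}
 \psi(z)=\sum_{1\leq a+b\leq N}\frac{\kappa_{a,b}}{a!\,b!}
 \Bigl(\frac{\jmath z^*}2\Bigr)^a\Bigl(\frac{\jmath z}2\Bigr)^b+o(|z|^N).
\end{equation}
When $M$ exists, $\log M=\sum\kappa_{a,b}z^aw^b/(a!\,b!)$ near the origin.
Multiplying $\s$ by $e^{\jmath\theta}$ multiplies $\kappa_{a,b}$ by
$e^{\jmath(a-b)\theta}$. Therefore the phases of the coefficients of a linear
form can cancel any cumulant except a \emph{balanced} one, $\kappa_{q,q}$.

\begin{definition}
The \emph{index} of $\s$ is the least integer $q\geq2$ such that
$\E|\s|^{2q}=\infty$ or $\kappa_{q,q}\neq0$. The index is infinite if there is
no such integer.
\end{definition}

The index is invariant under changes of location and complex scale. An infinite
index places no explicit restriction on the growth of the moments. Nevertheless,
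it forces the tails to be sub-Gaussian.

\begin{theorem}\label{thm:tail}
Let $\s$ be standardized with infinite index. Then
$K(z)=\log\E e^{2\re(z\s)}$ is finite everywhere,
$\avg K(re^{\jmath\theta})=r^2$ for all $r\geq0$, and $K(z)\leq8\pi|z|^2$. In
particular, $\varphi$ is entire and
\begin{equation}\label{eq:growth}
 |\varphi(\xi)|\leq\exp\bigl(2\pi|\im\xi|^2\bigr),\qquad\xi\in\CC^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}[Sketch of the proof]
On a disc where $K$ is finite, convexity turns the known circular mean of $K$
into a bound for its gradient. A moment recursion then enlarges the disc by a
fixed amount. The full proof is in Appendix~\ref{app:tail}.
\end{IEEEproof}

Theorem~\ref{thm:tail} is in the spirit of the $\alpha$-decomposition theorems
\cite{LO}, where a finite product of powers of c.f.s is assumed to be normal.
Here the product runs over a continuum of rotations.

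\begin{corollary}\label{cor:zero}
Let $\s$ be non-normal.
\begin{enumerate}
\item[(i)] If the index is infinite, then $\varphi$ has a zero in $\CC^2$.
\item[(ii)] If $\s$ is real, circular or bounded, then the index is finite.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\s$ be standardized with infinite index. If $\varphi$ has no zeros, then
$\log\varphi$ is entire with real part at most $2\pi|\xi|^2$. Hence it is a
polynomial of degree at most two, and $\s$ is normal. If $\s$ is real and $\s'$
is an independent copy, then all cumulants of $\s-\s'$ above order two vanish.
Thus $\s-\s'$ is normal, and so is $\s$ by Cram\'er's theorem \cite{LO}. If $\s$
is circular, then $K(z)=|z|^2$ and $\s$ is normal. If $\s$ is bounded, then
$K(z)\leq C|z|$, which contradicts $\avg K(re^{\jmath\theta})=r^2$.
\end{IEEEproof}

The next two examples show that every value of the index occurs for a
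non-normal r.v. with a bounded density. Under the transform
$f\mapsto\int e^{zx+wx^*}f(x)\,dx$ we have
\begin{equation}\label{eq:table}
 \gamma_v\mapsto e^{vzw},\qquad
 \Bigl(\frac{x^*}v\Bigr)^n\gamma_v\mapsto z^ne^{vzw},\qquad
 \frac{\partial^n\gamma_v}{\partial v^n}
 =\frac{(-1)^nn!}{v^n}\,\ell_n\Bigl(\frac{|x|^2}v\Bigr)\gamma_v
 \mapsto(zw)^ne^{vzw}.
\end{equation}
Here $\ell_n$ is the Laguerre polynomial, which satisfies
$|\ell_n(y)|\leq e^{y/2}$ for $y\geq0$ \cite{Szego}.

\begin{example}
Let $q\geq2$ and $0<\varepsilon<1/(2\,q!)$. By (\ref{eq:table}),
$e^{2zw}+\varepsilon(zw)^qe^{zw}$ is the moment generating function of a bounded
positive density. Its logarithm is $2zw+\varepsilon(zw)^q+\cdots$, so the index
is $q$.
\end{example}

\begin{example}\label{ex:main}
Consider the function
\begin{equation}\label{eq:M}
 M(z,w)=e^{3zw}\Bigl(1-\frac z3e^{-zw}\Bigr)\Bigl(1-\frac w3e^{-zw}\Bigr).
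\end{equation}
Since $\prod_{k=1}^n(1-\omega^kt)=1-t^n$, we have
\begin{equation}
 \prod_{k=1}^nM(\omega^kz,\omega^{-k}w)
 =e^{3nzw}-\frac{z^n+w^n}{3^n}e^{2nzw}+\frac{(zw)^n}{9^n}e^{nzw}.
\end{equation}
By (\ref{eq:table}) this is the transform of
\begin{equation}
 f_n=\gamma_{3n}-\frac{2\re(x^n)}{(6n)^n}\gamma_{2n}
 +\frac{(-1)^nn!}{(9n)^n}\,\ell_n\Bigl(\frac{|x|^2}n\Bigr)\gamma_n.
\end{equation}
Now $\gamma_{2n}/\gamma_{3n}=\frac32e^{-|x|^2/(6n)}$ and
$\gamma_n/\gamma_{3n}=3e^{-2|x|^2/(3n)}$, and $|x|^ne^{-|x|^2/(6n)}$ is largest
at $|x|^2=3n^2$. Therefore, for all $x$ and all $n\geq1$,
\begin{equation}\label{eq:ratio}
 \Bigl|\frac{f_n(x)}{\gamma_{3n}(x)}-1\Bigr|
 \leq3(12e)^{-n/2}+3\cdot9^{-n}<5^{1-n}.
\end{equation}
In particular,
$f_1=\gamma_3-\frac13\re(x)\gamma_2+\frac19(|x|^2-1)\gamma_1$ is a bounded
probability density with moment generating function (\ref{eq:M}). If the $\s_k$
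are independent with this density, then $\sum_k\omega^k\s_k$ has density $f_n$.
The source is not normal, because $M(3,0)=0$. Finally,
\begin{equation}
 \log M=3zw-\sum_{m\geq1}\frac{z^m+w^m}{m3^m}e^{-mzw}.
\end{equation}
Hence the index is infinite, and for $m\geq1$ and $b\geq0$,
\begin{equation}\label{eq:excum}
 |\kappa_{b+m,b}|=|\kappa_{b,b+m}|=(b+m)!\,m^{b-1}3^{-m}\geq3^{-m}.
\end{equation}
\end{example}

\subsection{Fourier mixtures}

The cancellation in Example~\ref{ex:main} does not rely on the closed form. Let
$\A_{p,g}$ be the $p\times n$ matrix with the columns
\begin{equation}\label{eq:dft}
 \av_k=n^{-1/2}\omega^{gk}\bigl(1,\omega^k,\ldots,\omega^{(p-1)k}\bigr)^T,
 \qquad k=1,\ldots,n.
\end{equation}
It consists of $p$ consecutive rows of the unitary Fourier matrix.

\begin{theorem}\label{thm:fourier}
Let $\vec\x=\A_{p,g}\vec\s$, where $p$ is fixed and the sources are independent
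copies of a standardized r.v. $\s$ with a bounded density and index $q$. The
following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $q<\infty$, $\E|\s|^{2q}<\infty$, $p=2$ and
$g=\lfloor\sqrt n\rfloor$, then $\|P_{\vec\x}-\Gamma_p\|\leq Cn^{1-q}$.
\item[(ii)] If $q=\infty$ and $p=g=1$, then
$\|P_{\vec\x}-\Gamma_p\|\leq e^{-cn}$.
\item[(iii)] If $q=\infty$ and $g=\lfloor\sqrt n\rfloor$, then
$\|P_{\vec\x}-\Gamma_p\|\leq e^{-c\sqrt n\log n}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fourier}.
\end{IEEEproof}

\section{Near Independence of Linear Forms}\label{sec:rates}

\subsection{Definitions and problem statement}

From now on $\s_1,\ldots,\s_n$ are independent copies of an r.v. $\s$, and $L>1$
is fixed. The forms (\ref{eq:forms}) are \emph{admissible} if
\begin{equation}\label{eq:adm}
 1/L\leq|\alpha_k|\leq L\quad\text{and}\quad1/L\leq|\beta_k|\leq L,
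 \qquad k=1,\ldots,n.
\end{equation}
Some such condition is needed, since otherwise the forms could be concentrated
on disjoint sets of sources. Dependence is measured by
\begin{equation}
\begin{split}
 \Delta(\x_1,\x_2)&=\sup_{z_1,z_2\in\CC}
 \bigl|\varphi_{\x_1,\x_2}(z_1,z_2)
 -\varphi_{\x_1}(z_1)\varphi_{\x_2}(z_2)\bigr|,\\
 T(\x_1,\x_2)&=\|P_{\x_1,\x_2}-P_{\x_1}\otimes P_{\x_2}\|.
\end{split}
\end{equation}
Neither measure changes if a form is shifted or rescaled, so a source of finite
variance may be assumed standardized. For any product law $Q$,
\begin{equation}\label{eq:compare}
 \Delta(\x_1,\x_2)\leq T(\x_1,\x_2)\leq3\|P_{\x_1,\x_2}-Q\|.
\end{equation}
Let $\Delta_n$ and $T_n$ be the infima of the two measures over all admissible
forms. The problem is to find their order for a given non-normal $\s$. We prove
lower bounds for $\Delta_n$ and upper bounds for $T_n$. By Pinsker's inequality
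the mutual information is at least $T^2/2$, so it is bounded below as well.

\begin{example}\label{ex:mi}
Take the source of Example~\ref{ex:main} and $n=2m$. Let
\begin{equation}
 \y=\sum_{k=1}^me^{2\pi\jmath k/m}\s_k,\qquad
 \y'=\sum_{k=1}^me^{2\pi\jmath k/m}\s_{m+k},
\end{equation}
and set $\x_1=\y+\y'$ and $\x_2=\y-\y'$. All coefficients have modulus one. The
mutual information is at most the Kullback-Leibler divergence of
$P_{\x_1,\x_2}$ from $\gamma_{6m}\otimes\gamma_{6m}$. This equals twice the
divergence of $f_m$ from $\gamma_{3m}$. By (\ref{eq:ratio}),
\begin{equation}
 I(\x_1;\x_2)\leq2\int\Bigl(\frac{f_m}{\gamma_{3m}}-1\Bigr)^2\gamma_{3m}
 \leq50\cdot5^{-n}.
\end{equation}
For $n=20$ this is less than $10^{-12}$ nats.
\end{example}

\subsection{Optimal rates}

The main result shows that no non-normal source improves on the exponential
order of Example~\ref{ex:mi}. It also tells which sources with a bounded
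density attain that order.

\begin{theorem}[Rates in the Darmois-Skitovich theorem]\label{thm:main}
Let $\s$ be a non-normal complex r.v. with index $q$. The following hold for all
large $n$.
\begin{enumerate}
\item[(i)] If $q<\infty$, then $\Delta_n\geq cn^{1-q}$. If also $\s$ has a
bounded density and $\E|\s|^{2q}<\infty$, then $T_n\leq Cn^{1-q}$.
\item[(ii)] If $q=\infty$, then $\Delta_n\geq e^{-Cn}$. If also $\s$ has a
bounded density, then $T_n\leq e^{-cn}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the upper bound in (i), multiply the two mixtures of
Theorem~\ref{thm:fourier}(i) by $\sqrt n$ and use (\ref{eq:compare}). For the
upper bound in (ii), split the sources into blocks of sizes
$m=\lfloor n/2\rfloor$ and $n-m$. Let $\y$ and $\y'$ be the sums of
Theorem~\ref{thm:fourier}(ii) for these blocks. The forms $\sqrt m(\y\pm\y')$
are admissible for large $n$. The sum and the difference of two independent
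r.v.s with law $\Gamma_1$ are independent, so (\ref{eq:compare}) applies again.

The lower bound in (i) is proved in Appendix~\ref{app:poly}. It remains to prove
the lower bound in (ii). Let $\s$ be standardized, let the forms be admissible,
and write $\Delta=\Delta(\x_1,\x_2)$. Let $\A_k$ and $\B_k$ be the real
$2\times2$ matrices of multiplication by $\alpha_k^*$ and $\beta_k^*$. They and
their inverses have norm at most $L$. By Theorem~\ref{thm:tail},
\begin{equation}\label{eq:F}
 F(\xi,\eta)=\prod_{k=1}^n\varphi(\A_k\xi+\B_k\eta)
 -\prod_{k=1}^n\varphi(\A_k\xi)\varphi(\B_k\eta)
\end{equation}
is entire on $\CC^4$. For $X,Y\in\RR^4$ we have $|F(X)|\leq\Delta$ and
$|F(X+\jmath Y)|\leq2e^{Cn|Y|^2}$. The three lines theorem, applied to
$t\mapsto F(X+tY)$ in the strip $0\leq\im t\leq2$, gives
\begin{equation}\label{eq:three}
 |F(X+\jmath Y)|\leq\sqrt{2\Delta}\,e^{Cn|Y|^2}.
\end{equation}

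By Corollary~\ref{cor:zero}(i), $\varphi(\zeta)=0$ for some $\zeta\in\CC^2$. For
$\xi$ in the unit ball of $\CC^2$, put $\eta(\xi)=\B_1^{-1}(\zeta-\A_1\xi)$. Then
the first product in (\ref{eq:F}) vanishes, and
\begin{equation}\label{eq:logF}
 \log|F(\xi,\eta(\xi))|
 =\sum_{k=1}^n\log|\varphi(\A_k\xi)|+\sum_{k=1}^n\log|\varphi(\B_k\eta(\xi))|.
\end{equation}
The affine maps $\xi\mapsto\A_k\xi$ and $\xi\mapsto\B_k\eta(\xi)$ have real
Jacobians at least $L^{-12}$. They map the unit ball into a ball that depends
only on $L$ and $\zeta$. Since $\varphi$ is entire and not identically zero,
$\log|\varphi|$ is locally integrable. Hence each of the $2n$ terms in
(\ref{eq:logF}) has mean at least $-C$ over the unit ball. Thus
$|F(\xi,\eta(\xi))|\geq e^{-Cn}$ for some $\xi$ in the ball. The point
$(\xi,\eta(\xi))$ has norm at most $C$, and (\ref{eq:three}) yields
$\Delta\geq e^{-Cn}$.
\end{IEEEproof}

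\begin{remark}
For a non-normal source with a bounded density there is no rate between the two
cases. If $T_n$ decays faster than every power of $n$, even along a subsequence,
then $T_n=e^{-\Theta(n)}$. By Corollary~\ref{cor:zero}(ii), every real, circular
or bounded non-normal source obeys a polynomial lower bound.
\end{remark}

The theorem also gives the best rate that a choice of weights can achieve in the
central limit theorem.

\begin{corollary}
Let $d_n$ be the infimum of $\|P_{\y}-Q\|$ over all normal laws $Q$ and all sums
$\y=\sum_{k=1}^n\alpha_k\s_k$ with $1/L\leq|\alpha_k|\leq L$. Then
Theorem~\ref{thm:main} holds with $d_n$ in place of both $\Delta_n$ and $T_n$.
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:fourier}(i) and (ii). Let $\y'$ be
an independent copy of $\y$. The sum and the difference of two independent r.v.s
with law $Q$ are independent. Hence
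$T(\y+\y',\y-\y')\leq6\|P_{\y}-Q\|$ by (\ref{eq:compare}), and
$d_n\geq\Delta_{2n}/6$.
\end{IEEEproof}

\subsection{Separated columns and identifiability}

In Example~\ref{ex:mi} the columns $(\alpha_k,\beta_k)^T$ have only two
directions. The identifiability theorem of \cite{EK} concerns reduced
representations, in which no two columns are collinear. An arbitrarily small
perturbation makes a representation reduced, so we use a quantitative condition.
Fix $\tau\geq1$, and call admissible forms \emph{separated} if
\begin{equation}\label{eq:sep}
 \Bigl|\frac{\beta_k}{\alpha_k}-\frac{\beta_l}{\alpha_l}\Bigr|\geq n^{-\tau}
 \qquad\text{for all }k\neq l.
\end{equation}
Let $\Delta_n'$ and $T_n'$ be the infima over separated forms. Separation leaves
the polynomial rates unchanged, but it can change the exponential one.

\begin{theorem}[Separated forms]\label{thm:sep}
Let $\s$ be a non-normal r.v. with a bounded density and index $q$. The
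following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $q<\infty$ and $\E|\s|^{2q}<\infty$, then
$cn^{1-q}\leq\Delta_n'\leq T_n'\leq Cn^{1-q}$.
\item[(ii)] If $q=\infty$, then $T_n'\leq e^{-c\sqrt n\log n}$.
\item[(iii)] If $q=\infty$ and, for some $\nu>0$,
\begin{equation}\label{eq:cond}
 |\kappa_{a,b}|\geq(a+b)^{-\nu(a+b)}
 \quad\text{whenever $a\neq b$ and $a+b$ is large},
\end{equation}
then $\Delta_n'\geq e^{-C\sqrt n\log n}$.
\end{enumerate}
In particular, $\Delta_n'$ and $T_n'$ are $e^{-\Theta(\sqrt n\log n)}$ for the
source of Example~\ref{ex:main}.
\end{theorem}
\begin{IEEEproof}
The ratios for the matrix $\sqrt n\A_{2,g}$ are the numbers $\omega^k$, which
are at least $4/n$ apart. Thus (i) and (ii) follow from
Theorems~\ref{thm:fourier} and \ref{thm:main} and from (\ref{eq:compare}). Part
(iii) is proved in Appendix~\ref{app:sep}. The source of Example~\ref{ex:main}
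satisfies (\ref{eq:cond}) by (\ref{eq:excum}).
\end{IEEEproof}

For $p\geq2$ the columns (\ref{eq:dft}) are pairwise noncollinear. Up to scalar
factors, they are the steering vectors of a uniform linear array at equally
spaced spatial frequencies. With non-normal sources the model (\ref{eq:model})
is therefore identifiable \cite[Theorem~7(i)]{EK}. The index decides whether the
mixture can even be detected from a polynomial number of observations.

\begin{corollary}\label{cor:test}
Fix $p\geq2$ and $g=\lfloor\sqrt n\rfloor$, and let $\s$ be standardized and
non-normal with a bounded density and index $q$. Consider testing the law of
$\vec\x=\A_{p,g}\vec\s$ against $\Gamma_p$ from independent observations, with
both error probabilities at most $1/4$. For large $n$, if $q<\infty$, then
$Cn^{2q-2}$ observations suffice. If $q=\infty$, then at least
$e^{c\sqrt n\log n}$ are necessary.
\end{corollary}
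\begin{IEEEproof}
Let $q<\infty$, and apply Theorem~\ref{thm:main}(i) to the first two components
of $\vec\x$. Since $\Gamma_p$ is a product law, the c.f.s of $P_{\vec\x}$ and
$\Gamma_p$ differ by at least $cn^{1-q}$ at some point. The empirical c.f. at
that point gives the test, by Chebyshev's inequality. Conversely, a successful
test from $N$ observations requires
$1\leq\|P_{\vec\x}^{\otimes N}-\Gamma_p^{\otimes N}\|
\leq N\|P_{\vec\x}-\Gamma_p\|$. For $q=\infty$ the claim follows from
Theorem~\ref{thm:fourier}(iii).
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

The dependence guaranteed by the complex Darmois-Skitovich theorem was studied
for identically distributed non-normal sources and coefficients of comparable
moduli. For sources with a bounded density and finite moments, its least value
decays either as an integer power of $n$ or exponentially. The exponential case
occurs only for noncircular complex sources. For such sources an identifiable
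mixture can be superpolynomially close to white normal noise.

Two questions are not settled here. The constants in the upper and lower
exponents are not matched. Also, we do not know whether condition
(\ref{eq:cond}) can be removed from Theorem~\ref{thm:sep}(iii).

\appendices

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Put $\rho=2|\s|$, $\y_\theta=2\re(e^{\jmath\theta}\s)$ and
$R=\sup\{r\geq0:\E e^{r\rho}<\infty\}$. The $N$th cumulant of $\y_\theta$ is
$\sum_{a+b=N}\binom Nae^{\jmath(a-b)\theta}\kappa_{a,b}$. Its mean over $\theta$
is $2$ for $N=2$ and zero otherwise. The function $K$ is real analytic in the
disc $|z|<R$, and therefore
\begin{equation}\label{eq:mean}
 \avg K(re^{\jmath\theta})=r^2,\qquad0\leq r<R.
\end{equation}

\emph{Step 1: a gradient bound.} Let $0<r<R$. The function $K$ is convex,
$K(0)=0$, and $K\geq0$ by Jensen's inequality. By (\ref{eq:mean}), the Laplacian
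of $K$ has mean $4$ on the circle $|z|=r$. By convexity, the Laplacian bounds
the norm of the Hessian. Hence the curve
$\theta\mapsto\nabla K(re^{\jmath\theta})$ has length at most $8\pi r$.
Convexity also gives $z\cdot\nabla K(z)\geq K(z)\geq0$, where the dot is the
inner product of $\RR^2$. Let $e\neq0$ be a point of the curve, and take
$z=-re/|e|$. Then $e\cdot\nabla K(z)\leq0$, so
$|e|^2\leq e\cdot(e-\nabla K(z))\leq8\pi r|e|$. Thus
\begin{equation}\label{eq:grad}
 |\nabla K(z)|\leq8\pi|z|\quad\text{and}\quad0\leq K(z)\leq8\pi|z|^2,
 \qquad|z|<R.
\end{equation}
It remains to show that $R=\infty$. Then (\ref{eq:growth}) follows, since
$|\varphi(\xi)|\leq e^{K(z)}$ for a point $z$ with $|z|=|\im\xi|/2$.

\emph{Step 2: a recursion.} Suppose $R<\infty$, and let either $r=0$ or $0<r<R$.
The constants below depend only on $R$. For $k\geq1$ define the finite
quantities
\begin{equation}
 m_k(\theta)=\frac{\E[\y_\theta^ke^{r\y_\theta}]}{k!\,\E e^{r\y_\theta}},\qquad
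 u_k=\frac{\avg\E[|\y_\theta|^ke^{r\y_\theta}]}{(k-1)!},\qquad
 v_k=\frac{\E[\rho^ke^{r\rho}]}{k!}.
\end{equation}
By (\ref{eq:grad}), or trivially if $r=0$, we have
$1\leq\E e^{r\y_\theta}\leq C$ and $|m_1|\leq8\pi R$. Hence
\begin{equation}\label{eq:muv}
 |m_k|\leq v_k,\qquad k\avg|m_k|\leq u_k,\qquad
 u_N\leq CN\avg m_N\quad\text{for even }N.
\end{equation}
For $N\geq2$, the coefficient of $t^N$ in the formal series
$\avg\log(1+\sum_km_kt^k)$ is the Kronecker delta $\delta_{N,2}$. For $r>0$ this
follows from (\ref{eq:mean}), and for $r=0$ from the cumulants computed above.
That is,
\begin{equation}\label{eq:rec}
 \avg m_N=\delta_{N,2}+\sum_{l\geq2}\frac{(-1)^l}l
 \sum_{\substack{k_1+\cdots+k_l=N\\k_i\geq1}}\avg(m_{k_1}\cdots m_{k_l}).
\end{equation}

\emph{Step 3: comparison of $u_k$ and $v_k$.} The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
 u_1^2\leq Cu_2\quad\text{and}\quad u_k^2\leq2u_{k-1}u_{k+1},\quad k\geq2.
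\end{equation}
Let $h_k=\avg(|\rho\cos\theta|^ke^{r\rho\cos\theta})$, so that
$\E h_k=(k-1)!\,u_k$. For $|\theta|\leq(k+r\rho)^{-1/2}\leq1$ we have
$\cos\theta\geq e^{-\theta^2}\geq1-\theta^2$. There the integrand is at least
$\rho^ke^{r\rho-1}$. Hence $h_k\geq c\rho^ke^{r\rho}/(k+r\rho)$, and
\begin{equation}
 kh_k+h_{k+1}\geq c\rho^ke^{r\rho}\frac{k+\rho}{k+1+r\rho}
 \geq\frac{c\rho^ke^{r\rho}}{\max(2,R)}.
\end{equation}
Taking expectations gives
\begin{equation}\label{eq:vu}
 v_k\leq C(u_k+u_{k+1}).
\end{equation}

\emph{Step 4: enlarging the disc.} Fix an even $N_0\geq2$. For
$0\leq t\leq t_1=1/(1+16\pi R)$, put
\begin{equation}
 U(t)=\sum_{k=2}^{N_0}u_kt^{k-2}\quad\text{and}\quad
 V(t)=\sum_{k=1}^{N_0-1}v_kt^k.
\end{equation}
By (\ref{eq:cs}), each term of $U$ with odd $k$ is at most the sum of its two
neighbors. So $U$ is at most three times the sum of its terms with even $k$.

Multiply (\ref{eq:rec}) by $N$. The term in which all $k_i=1$ has modulus at most
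$(8\pi R)^N$. In any other term a largest part $k$ satisfies $k\geq2$ and
$k\geq N/l$. By (\ref{eq:muv}), the modulus of that term is at most $u_k$ times
the product of the $v_{k_i}$ over the remaining parts. The largest part can
occupy $l$ positions. Multiplying by $t^{N-2}$ and summing over even $N\leq N_0$,
we get $U\leq C(1+U\sum_{l\geq2}lV^{l-1})$. Together with (\ref{eq:cs}) and
(\ref{eq:vu}), this gives
\begin{equation}\label{eq:UV}
 U\leq C_1(1+UV)\quad\text{if }V\leq\tfrac12,\qquad\text{and}\qquad
 V\leq C_2t(1+U).
\end{equation}
The constants $C_1,C_2\geq1$ do not depend on $r$ or $N_0$.

Let $t_0$ be the smaller of $t_1$ and $1/(4C_1C_2(1+2C_1))$. If $t\leq t_0$ and
$U(t)\leq2C_1$, then (\ref{eq:UV}) gives first $V(t)\leq1/(4C_1)$ and then
$U(t)\leq4C_1/3$. Since $U$ is continuous and $U(0)\leq C_1$, it follows that
$U(t_0)\leq2C_1$ and $V(t_0)\leq1/4$. Letting $N_0\to\infty$ shows that
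$\E e^{(r+t_0)\rho}<\infty$. Thus $r+t_0\leq R$ for $r=0$ and for every
$0<r<R$, which is impossible.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

Apart from the cancellation in Step~1, the argument is the usual one for local
limit theorems \cite{BR}. Let
\begin{equation}
 E(\tv)=\prod_{k=1}^n\varphi(\av_k^H\tv)-e^{-|\tv|^2/4},
 \qquad\tv\in\CC^p\cong\RR^{2p},
\end{equation}
and let $\partial^i$ denote any real partial derivative of order $i$. The
function $(1+|x|)^{-p-1}$ is square integrable on $\RR^{2p}$. Hence the
Cauchy-Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:sob}
 \|P_{\vec\x}-\Gamma_p\|\leq C\max_{i\leq p+1}\|\partial^iE\|_{L^2}.
\end{equation}
In all three cases $\E|\s|^{p+1}<\infty$, so the derivatives of $\varphi$ up to
this order are bounded.

\emph{Step 1: cancellation.} Put $N=n-1$ in case (ii), and
$N=\lfloor\sqrt n/(2p)\rfloor$ otherwise. Then
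\begin{equation}\label{eq:N}
 (p-1)N<g\quad\text{and}\quad(g+p-1)N<n.
\end{equation}
Near the origin define
\begin{equation}
 H(\tv)=\frac1n\sum_{k=1}^n\psi(\sqrt n\,\av_k^H\tv)+\frac{|\tv|^2}4,
 \qquad\Psi(\tv)=nH(\tv/\sqrt n),
\end{equation}
so that $E=e^{-|\tv|^2/4}(e^\Psi-1)$. Insert (\ref{eq:cum}) into $H$. Each
monomial arising from $\kappa_{a,b}$ carries a factor
$\sum_k\omega^{k(g(a-b)+m)}$, where $m$ is an integer with
$|m|\leq(p-1)(a+b)$. If $a\neq b$ and $a+b\leq N$, then $0<|g(a-b)+m|<n$ by
(\ref{eq:N}), and the factor is zero. The rows of $\A_{p,g}$ are orthonormal, so
the term with $a=b=1$ cancels $|\tv|^2/4$. Hence the Taylor polynomial of $H$ of
degree $\min(N,2q-1)$ vanishes.

\emph{Step 2: the region $|\tv|\leq\varepsilon\sqrt n$.} The vectors
$\sqrt n\,\av_k$ have norm $\sqrt p$. In case (i), the derivatives of $H$ of
order $2q$ are therefore bounded on a fixed ball, uniformly in $n$. For a small
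fixed $\varepsilon$, Taylor's formula gives
\begin{equation}\label{eq:d1}
 |\partial^i\Psi(\tv)|\leq Cn^{1-q}|\tv|^{2q-i},\qquad i\leq3,
\end{equation}
and $|\Psi(\tv)|\leq|\tv|^2/8$.

In cases (ii) and (iii), $\psi$ is analytic by Theorem~\ref{thm:tail}. Thus $H$
and its derivatives up to order $p+1$ are holomorphic and uniformly bounded on a
ball of fixed radius $2\varepsilon$ in $\CC^{2p}$. With $N'=N-p-1$, the Schwarz
lemma gives
\begin{equation}\label{eq:d2}
 |\partial^i\Psi(\tv)|\leq Cn\Bigl(\frac{|\tv|}{2\varepsilon\sqrt n}\Bigr)^{N'},
 \qquad i\leq p+1.
\end{equation}
For large $n$ this again implies $|\Psi(\tv)|\leq|\tv|^2/8$.

Every term of $\partial^iE$ contains $e^\Psi-1$ or a derivative of $\Psi$ as a
factor, and $|e^\Psi-1|\leq|\Psi|e^{|\Psi|}$. In case (i), (\ref{eq:d1}) bounds
$|\partial^iE|$ by $n^{1-q}e^{-|\tv|^2/8}$ times a fixed polynomial in $|\tv|$.
Its $L^2$ norm over the region is then at most $Cn^{1-q}$. In the other cases,
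\begin{equation}
 |\partial^iE(\tv)|\leq Cn^{p+1}
 \Bigl(\frac{|\tv|}{2\varepsilon\sqrt n}\Bigr)^{N'}
 (1+|\tv|)^{p+1}e^{-|\tv|^2/8}.
\end{equation}
Since $|\tv|^{N'}e^{-|\tv|^2/16}\leq(8N')^{N'/2}$, the $L^2$ norm over the region
is at most
\begin{equation}
 Cn^{p+1}\min\bigl\{2^{-N'},\,(CN'/n)^{N'/2}\bigr\}.
\end{equation}
This is at most $e^{-cn}$ in case (ii), and at most $e^{-c\sqrt n\log n}$ in
case (iii).

\emph{Step 3: the region $|\tv|>\varepsilon\sqrt n$.} The $n$ numbers
$n|\av_k^H\tv|^2/|\tv|^2$ have mean one and do not exceed $p$. Hence at least
$n/(2p)$ of them are at least $1/2$. Since $\s$ has a density, there is a
$\lambda<1$ with $|\varphi(z)|\leq\lambda$ for $|z|\geq\varepsilon/\sqrt2$. So at
each $\tv$ at least $n/(2p)$ factors of the product have modulus at most
$\lambda$.

A derivative of the product of order at most $p+1$ is a sum of at most $n^{p+1}$
terms. Each term has at most $p+1$ differentiated factors. Fix $p$
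undifferentiated factors in a term. Their columns form a scaled Vandermonde
matrix whose nodes are at least $4/n$ apart, so its determinant has modulus at
least $n^{-C}$. The density is bounded, and hence $\varphi\in L^2$. The product of
these $p$ factors therefore has $L^2$ norm at most $n^C$. The product of the
other factors is at most $C\lambda^{n/(2p)-2p-1}$. The normal term of $E$ is also
exponentially small in $L^2$ over this region, together with its derivatives.
Thus the region contributes at most $e^{-cn}$, and (\ref{eq:sob}) completes the
proof.\hfill\IEEEQED

\section{Proof of the lower bound in Theorem~\ref{thm:main}(i)}\label{app:poly}

Let $\rr=\s-\s'$, where $\s'$ is an independent copy of $\s$. The r.v. $\rr$ is
nondegenerate, and it has finite moments of the same orders as $\s$. Its c.f. is
$f=|\varphi|^2$. Put $\chi=\log f$ near the origin, and
\begin{equation}
 \mu_l(h)=\E\min(1,|h\rr|^{2l}),\qquad h>0.
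\end{equation}
Since $1-\cos t\leq\min(2,t^2/2)$,
\begin{equation}\label{eq:small}
 0\leq1-f(z)\leq C\mu_1(h)\qquad\text{for }|z|\leq qLh.
\end{equation}
For a function $G$ on the plane, define
\begin{equation}
 (D_hG)(z)=G(z)-\avg G(z+he^{\jmath\theta}),\qquad
 \Lambda_{a,b}G=(D_{ah}D_{bh}^{q-1}G)(0).
\end{equation}

\begin{lemma}\label{lem:sign}
There is a sign $\sigma=\pm1$ such that
$\sigma\Lambda_{a,b}\chi\geq c\,\mu_1(h)^q$ for all small $h$ and all
$a,b\in[1/L,L]$.
\end{lemma}
\begin{IEEEproof}
The functional $\Lambda=\Lambda_{a,b}$ is a signed measure of norm at most $2^q$
supported in $|z|\leq qLh$. On polynomials, $D_h$ equals $-\frac{h^2}4\nabla^2$
plus higher powers of the Laplacian $\nabla^2$. Hence
\begin{equation}\label{eq:pol}
 \Lambda P=(-\tfrac14)^qa^2b^{2q-2}h^{2q}(\nabla^2)^qP
\end{equation}
for a polynomial $P$ of degree at most $2q$. Also, $D_h$ multiplies
$e^{\jmath\re(z^*x)}$ by $1-J_0(h|x|)$, where $J_0$ is the Bessel function. Since
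$1-J_0(t)\geq c\min(1,t^2)$,
\begin{equation}\label{eq:bessel}
 \Lambda f=\E\bigl[(1-J_0(ah|\rr|))(1-J_0(bh|\rr|))^{q-1}\bigr]
 \geq c\,\mu_q(h).
\end{equation}
By the definition of the index there are three cases. In the first two the
variance is finite, so $\mu_1(h)\leq Ch^2$ and it suffices to show
$\sigma\Lambda\chi\geq ch^{2q}$.

\emph{Case 1: $\E|\rr|^{2q}<\infty$.} Then $\kappa_{q,q}$ is real and nonzero.
Since $\chi=2\re\psi$, equations (\ref{eq:cum}) and (\ref{eq:pol}) give
\begin{equation}
 \Lambda\chi=2\cdot4^{-q}\kappa_{q,q}\,a^2b^{2q-2}h^{2q}+o(h^{2q})
\end{equation}
uniformly in $a$ and $b$. Take $\sigma$ to be the sign of $\kappa_{q,q}$.

\emph{Case 2: $\E|\rr|^{2q}=\infty$ and $\E|\rr|^{2q-2}<\infty$.} Now
$1-f=P+o(|z|^{2q-2})$ for a polynomial $P=O(|z|^2)$. Thus
$(1-f)^l=P^l+o(|z|^{2q})$ for $l\geq2$. It follows that
\begin{equation}\label{eq:nonlin}
 \chi-(f-1)=-\sum_{l\geq2}\frac{(1-f)^l}l
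\end{equation}
is a polynomial of degree at most $2q$ plus $o(|z|^{2q})$. By (\ref{eq:pol}) and
(\ref{eq:bessel}), $\Lambda\chi\geq c\,\mu_q(h)-Ch^{2q}$. By monotone convergence
$\mu_q(h)/h^{2q}\to\infty$ as $h\to0$, so the claim holds with $\sigma=1$.

\emph{Case 3: $q=2$ and $\E|\rr|^2=\infty$.} By (\ref{eq:small}),
(\ref{eq:bessel}) and (\ref{eq:nonlin}),
$\Lambda\chi\geq c\,\mu_2(h)-C\mu_1(h)^2$. For every $t>0$ the Cauchy-Schwarz
inequality gives
\begin{equation}
 \mu_1(h)\leq h^2t^2+\sqrt{\Pr(|\rr|>t)\,\mu_2(h)}.
\end{equation}
Since $\mu_1(h)/h^2\to\infty$, we get
$\limsup_{h\to0}\mu_1(h)^2/\mu_2(h)\leq\Pr(|\rr|>t)$. As $t$ is arbitrary,
$\mu_1^2=o(\mu_2)$, and the claim holds with $\sigma=1$.
\end{IEEEproof}

The function $\mu_1$ is continuous, positive and nondecreasing, and it tends to
zero with $h$. For large $n$ we can therefore choose $h=h_n\to0$ with
$\mu_1(h)=1/n$. Take admissible forms, and let $|z_1|\leq h$ and
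$|z_2|\leq(q-1)h$. By (\ref{eq:small}), both $|\varphi_{\x_1,\x_2}|^2$ and
$|\varphi_{\x_1}\varphi_{\x_2}|^2$ are at least $(1-C/n)^{2n}\geq c$ at such
points. The difference of their logarithms is
\begin{equation}
 G(z_1,z_2)=\sum_{k=1}^n\bigl[\chi(\alpha_k^*z_1+\beta_k^*z_2)
 -\chi(\alpha_k^*z_1)-\chi(\beta_k^*z_2)\bigr],
\end{equation}
and hence $|G|\leq C\Delta(\x_1,\x_2)$ there. Apply $D_h$ in $z_1$ and
$D_h^{q-1}$ in $z_2$, and evaluate at the origin. The terms that depend on only
one variable disappear. By Lemma~\ref{lem:sign},
\begin{equation}
 C\Delta(\x_1,\x_2)\geq
 \Bigl|\sum_{k=1}^n\Lambda_{|\alpha_k|,|\beta_k|}\chi\Bigr|
 \geq cn\,\mu_1(h)^q=cn^{1-q}.
\end{equation}
This is the claimed bound.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sep}(iii)}\label{app:sep}

We show that too little dependence would produce more than $n$ linearly
independent vectors in $\CC^n$. This is a quantitative version of the dimension
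count used to bound the size of spherical designs \cite{DGS}.

Standardize $\s$, which preserves (\ref{eq:cond}) after a change of $\nu$. Take
separated forms, and write $\Delta=\Delta(\x_1,\x_2)$. Near the origin of $\CC^2$
we have $|\psi(\xi)|\leq C|\xi|^2$. Hence, on a ball of radius $c/\sqrt n$ in
$\CC^4$, the logarithms of the two products in (\ref{eq:F}) have modulus at most
$1/2$. By (\ref{eq:three}), their difference $G$ satisfies
$|G|\leq C|F|\leq C\sqrt\Delta$ on that ball. After the change of variables
(\ref{eq:change}) in both $\xi$ and $\eta$,
\begin{equation}
 G=\sum_{k=1}^n\log
 \frac{M(\alpha_kz_1+\beta_kz_2,\ \alpha_k^*w_1+\beta_k^*w_2)}
      {M(\alpha_kz_1,\alpha_k^*w_1)\,M(\beta_kz_2,\beta_k^*w_2)}.
\end{equation}
By Cauchy's estimates, a Taylor coefficient of $G$ of total degree $N$ has
modulus at most $C\sqrt\Delta\,(C\sqrt n)^N$.

Put $d=\lfloor\sqrt n\rfloor+1$ and $\lambda_k=\beta_k/\alpha_k$, and define
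\begin{equation}
 \vv_{a,i}=(\alpha_k^a\lambda_k^i)_{k=1}^n\in\CC^n,
 \qquad d<a\leq2d,\quad1\leq i\leq d.
\end{equation}
For two such pairs $(a,i)$ and $(b,l)$, the monomial
$z_1^{a-i}z_2^iw_1^{b-l}w_2^l$ contains both $z_1$ and $z_2$. Its coefficient in
$G$ is therefore
\begin{equation}
 \frac{\kappa_{a,b}}{(a-i)!\,i!\,(b-l)!\,l!}\,\vv_{b,l}^H\vv_{a,i}.
\end{equation}
Since $2d<a+b\leq4d$, condition (\ref{eq:cond}) gives
\begin{equation}\label{eq:orth}
 |\vv_{b,l}^H\vv_{a,i}|\leq\sqrt\Delta\,n^{Cd}\qquad\text{for }a\neq b.
\end{equation}

There are $d^2>n$ vectors, so $\sum_{b,l}t_{b,l}\vv_{b,l}=0$ for some numbers
with $\max|t_{b,l}|=1$. Let the maximum be attained with first index $a$, and put
$\mathbf y_b=\sum_lt_{b,l}\vv_{b,l}$. By (\ref{eq:orth}),
\begin{equation}\label{eq:ya}
 |\mathbf y_a|^2=-\sum_{b\neq a}\mathbf y_b^H\mathbf y_a
 \leq d^3\sqrt\Delta\,n^{Cd}.
\end{equation}
The $k$th entry of $\mathbf y_a$ is $\alpha_k^a\lambda_kP(\lambda_k)$, where $P$
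is a polynomial of degree less than $d$ with a coefficient of modulus one. The
nodes $\lambda_1,\ldots,\lambda_d$ have modulus at most $L^2$, and they satisfy
(\ref{eq:sep}). Lagrange interpolation at these nodes gives
\begin{equation}
 1\leq d\,\bigl((1+L^2)n^\tau\bigr)^{d-1}\max_{k\leq d}|P(\lambda_k)|.
\end{equation}
Since $|\alpha_k^a\lambda_k|\geq L^{-2d-2}$, it follows that
$|\mathbf y_a|\geq n^{-Cd}$. Comparison with (\ref{eq:ya}) yields
$\Delta\geq n^{-Cd}\geq e^{-C\sqrt n\log n}$.\hfill\IEEEQED

\end{document}
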